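# The cost of multi-period contracts in stochastic capacity expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a buyer with access to a spot market loses when capacity contracts last $L$ periods instead of one, at the same expected price per period. Capacity is divisible, and demand fluctuates around a level $M$ according to a fixed finite ergodic Markov chain. We let $M/L\to\infty$ over a sufficiently long horizon, with $L$ fixed or growing. If the one-period cost is locally quadratic and the newsvendor targets are uncorrelated with variance $\sigma^2>0$, the optimal loss per period is asymptotic to $\pi^2\bar\kappa\sigma^4(L^2-1)/(6M^2)$, where $\bar\kappa$ is a harmonic mean curvature. For correlated targets we give spectral bounds, which coincide when $L\le3$. When the bounds coincide and are positive, we obtain two further results. For fixed $L$, every asymptotically optimal policy divides its contracts among expiry dates as the eigenvalues of a random unitary matrix divide the circle. If permanent capacity is slightly cheaper, the volume left to contracts obeys a cube-root rule. For fixed finite demand distributions with unique targets and a positive spectral density, the loss has order $L/M$ instead.

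*Keywords:* Capacity expansion; Multi-stage stochastic programming; Contract; Spot market; Circular unitary ensemble

## 1. Introduction

A firm can own capacity, contract for it, or buy it on a spot market. Taghavi and Huang [16] combined these three sources in one multi-stage stochastic program. They gave polynomial algorithms for one-period contracts and noted that the model accommodates longer ones. This suggests a question: what does the length of a fixed-quantity contract cost the buyer?

With long contracts, capacity can be reduced only by declining to renew what expires. Each adjustment therefore changes the flexibility available one contract length later. In this paper, we determine the resulting loss for a high-volume buyer, the best way to stagger expiry dates, and the best division between permanent and contract capacity.

The scenario tree literature on capacity expansion [1,11,16] mainly concerns algorithms and the value of multi-stage decisions. Contracts of fixed length have been studied through competitive analysis [17] and for intermittent demand surges [5]. Trade-offs with inverse-square or cube-root scaling are known for a single controlled queue [2,12,14]. Our problem has $L-1$ coupled state variables, and we obtain the leading constant uniformly in $L$. To our knowledge, even the order of this loss has not been determined before.

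We use several ideas from other fields. The connection between quadratic control costs and principal eigenvalues is classical [10,13]. Non-colliding Brownian motions on a circle describe eigenvalues of unitary matrices [7,9]. Carmona et al. [4] obtain related dynamics from games whose costs contain an explicit inverse-square interaction. Here the only source of interaction is the nonnegativity of purchases.

We generate the scenarios by an irreducible aperiodic Markov chain $(\xi_t)$ on a finite set, with stationary law $\nu$ and an arbitrary initial state. Let $\mathcal F_t$ be the history of states and demands up to period $t$. Given $\mathcal F_t$, the joint law of the next state and demand depends only on $\xi_t$. The notation is as follows.

*Parameters:*

- $T$, $L$: number of decision periods and length of a contract.
- $d_{t+1}=M+D_{t+1}$: demand, where $D_{t+1}$ has finite mean.
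- $c(\xi_t)$, $s(\xi_t)$: one-period contract price and spot price for serving $d_{t+1}$, with $0<c<s$.
- $\delta\in(0,\min c)$: saving per unit and period from ownership.

*Decision variables*, adapted to $(\mathcal F_t)$:

- $x_t$, $y_t$, $z_t$: permanent, contract and spot purchases.
- $X_t=\sum_{j\le t}x_j$ and $Y_t=\sum_{j=t-L+1}^ty_j$, with no purchases before period 1.

To isolate the effect of length, a long contract costs the same in expectation as the short contracts it replaces:
$$c^c_t=\mathbb E\Big[\sum_{j=t}^{\min(t+L-1,T)}c(\xi_j)\,\Big|\,\mathcal F_t\Big],\qquad c^p_t=\mathbb E\Big[\sum_{j=t}^{T}(c(\xi_j)-\delta)\,\Big|\,\mathcal F_t\Big].$$
The linear model of [16] becomes
$$\begin{aligned}\text{Min}\quad&\mathbb E\sum_{t=1}^T\big(c^p_tx_t+c^c_ty_t+s(\xi_t)z_{t+1}\big)\\ \text{s.t.}\quad&X_t+Y_t+z_{t+1}\ge d_{t+1},\qquad x_t,y_t,z_{t+1}\ge0\qquad(1\le t\le T).\end{aligned}\tag{1}$$

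We assume that the newsvendor cost
$$g(k,\xi)=c(\xi)k+s(\xi)\,\mathbb E[(D_{t+1}-k)^+\mid\xi_t=\xi]$$
has a unique minimizer $q(\xi)$, called the *target*. By shifting $M$, we take $\mathbb E_\nu q=0$. Write $q_t=q(\xi_t)$ and $\ell(u,\xi)=g(q(\xi)+u,\xi)-g(q(\xi),\xi)$. This function is nonnegative, convex and Lipschitz in $u$. After eliminating $z$, subtracting a constant and dividing by $T$, model (1) reads
$$\text{Min}\quad\frac1T\,\mathbb E\sum_{t=1}^T\big[\ell(X_t+Y_t-M-q_t,\xi_t)+\delta(M-X_t)\big].\tag{2}$$

Permanent capacity is treated in Section 3.2. Elsewhere we set $X_t=0$ and study
$$R(L,M,T)=\inf_{y\ge0}\ \frac1T\,\mathbb E\sum_{t=1}^T\ell(u_t,\xi_t),\qquad u_t=Y_t-M-q_t.\tag{3}$$
For large $M$, one-period contracts achieve $u_t=0$. Thus $R$ is exactly the extra cost per period caused by the contract length. Our main assumption is:

**(S)** $\ \ell(u,\xi)=\tfrac12\kappa(\xi)u^2+o(u^2)$ as $u\to0$, with $\kappa(\xi)>0$ for every $\xi$.

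It holds if each conditional demand law has a positive continuous density near its target. Put $\bar\kappa=1/\mathbb E_\nu[1/\kappa]$. Let $\gamma$ be the stationary autocovariance of $(q_t)$, and define
$$f(\omega)=\sum_{k\in\mathbb Z}\gamma(k)e^{\mathrm ik\omega},\qquad a_L=\min_{1\le j<L}f(2\pi j/L),\qquad b_L=\max_{1\le j<L}f(2\pi j/L).$$
We keep the chain, $c$, $s$ and the conditional laws of $D$ fixed, and consider any sequence of instances with
$$L\ge2,\qquad m:=M/L\to\infty,\qquad T/(L^2m^3)\to\infty.\tag{4}$$
The last condition makes the start-up cost negligible.

**Theorem 1.** *Under (S) and (4),*
$$\frac{\pi^2}6\bar\kappa a_L^2-o(1)\ \le\ \frac{M^2}{L^2-1}R(L,M,T)\ \le\ \frac{\pi^2}6\bar\kappa b_L^2+o(1).$$
*In particular, if $a_L=b_L=\sigma^2$ for a fixed $\sigma^2>0$, then*
$$R(L,M,T)\sim\frac{\pi^2}{6}\,\bar\kappa\,\sigma^4\,\frac{L^2-1}{M^2}.$$

For uncorrelated targets, $a_L=b_L=\operatorname{Var}_\nu q$ for every $L$. For every chain, $a_2=b_2=f(\pi)$ and $a_3=b_3=f(2\pi/3)$.

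Section 2 proves Theorem 1. Section 3 treats expiry dates, permanent capacity and finite scenario trees.

## 2. Bounds

We call periods $rL+1,\dots,rL+L$ *cycle* $r$, for $r\ge0$. Define the position of *particle* $i\in\{1,\dots,L\}$ by
$$P_i(r)=y_1+\dots+y_{rL+i}-rM.$$
For $r\ge1$,
$$P_i(r)=P_i(r-1)+q_{rL+i}+u_{rL+i}.\tag{5}$$
The constraints $y\ge0$ are equivalent to $P_1(0)\ge0$ and
$$P_1(r)\le\dots\le P_L(r)\le P_1(r+1)+M.\tag{6}$$
So $L$ particles move in turn on a circle of length $M$, and the controls $u_t$ must keep them from passing one another.

A *block* $B$ is a set of $n$ consecutive indices in $\{1,\dots,L\}$. Constants $C$ and $O(\cdot)$ may depend on the fixed data and on $n$, but not otherwise on $L$, $m$, $r$, $B$ or the integer $J$ below. Constants $C_J$ may also depend on $J$. Let $\mathcal G_r=\mathcal F_{(r+1)L}$ and
$$Q(r)=(q_{rL+i})_{i\in B},\qquad A(r)=\sum_{r'>r}\mathbb E[Q(r')\mid\mathcal G_r],\qquad Z(r)=\frac{P_B(r)+A(r)}m.$$
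The correction $A$ is Gordin's martingale approximation [8].

The $L\times L$ matrix $\Gamma_{ij}=\sum_{p\in\mathbb Z}\gamma(pL+i-j)$ is circulant. Its eigenvalues are $f(2\pi j/L)$, with $j=0$ belonging to the constant vector. Hence its principal submatrix $\Gamma_B$ satisfies
$$a_L|v|^2\le v^\top\Gamma_Bv\le b_L|v|^2\quad\text{on }\ \mathbb R^n_0=\Big\{v:\sum_iv_i=0\Big\}.\tag{7}$$
On all of $\mathbb R^n$, we have $v^\top\Gamma_Bv\le(\max f)|v|^2$.

For the $J$ cycles following cycle $r$, let $U\in\mathbb R^n$ be the vector of total controls applied to the particles of $B$. Let $\Lambda$ be the total loss of these $nJ$ controls.

**Lemma 1.** *We have $|A(r)|\le C$ and $Z(r+J)=Z(r)+(W+U)/m$, where*
$$|W|\le CJ,\qquad\mathbb E[W\mid\mathcal G_r]=0,\qquad\mathbb E[WW^\top\mid\mathcal G_r]=J\Gamma_B+O(\sqrt J).$$
*Under (S), also $\sum_{r'=r+1}^{r+J}\mathbb E[1/\kappa(\xi_{r'L+i})\mid\mathcal G_r]=J/\bar\kappa+O(1)$.*

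**Proof.** There is $\theta<1$ such that
$$\big|\mathbb E[k(\xi_{t'})\mid\mathcal F_t]-\mathbb E_\nu k\big|\le C\|k\|_\infty\theta^{t'-t}$$
for every function $k$ and all $t'\ge t$. This gives the bound on $A$ and the last assertion. By (5),
$$W=\sum_{r'=r+1}^{r+J}Q(r')+A(r+J)-A(r),$$
which is $O(J)$ and has conditional mean zero.

For $t_0<t\le t'$, applying the mixing bound twice gives $\mathbb E[q_tq_{t'}\mid\mathcal F_{t_0}]=\gamma(t'-t)+O(\theta^{t'-t_0})$. These errors are summable over $t,t'$. The conditional second moments of $\sum Q(r')$ are therefore
$$\sum_{|p|<J}(J-|p|)\gamma(pL+i-j)+O(1)=J\Gamma_{ij}+O(1),$$
where we used $|pL+i-j|\ge|p|$ and the geometric decay of $\gamma$. By Cauchy–Schwarz, adding the bounded vector $A(r+J)-A(r)$ changes these moments by $O(\sqrt J)$. □

We need two families of simplices:
$$\Omega_n(w)=\{v\in\mathbb R^n_0:v_1<\dots<v_n<v_1+w\},\qquad\Omega'_n=\{v\in\mathbb R^n:0<v_1<\dots<v_n<n\}.$$
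Functions on $\mathbb R^n_0$ are extended to $\mathbb R^n$ by orthogonal projection, and membership in $\Omega_n(w)$ is understood after projection. The eigenfunctions in the next lemma are classical; see [9] for the circle.

**Lemma 2.** *The principal Dirichlet eigenvalues of $-\Delta$ on $\Omega_n(w)$, for $n\ge2$, and on $\Omega_n'$, for $n\ge1$, are*
$$\lambda_n(w)=\frac{\pi^2n(n^2-1)}{3w^2},\qquad\lambda'_n=\frac{\pi^2(n+1)(2n+1)}{6n}.$$
*On $\Omega_n(w)$ the eigenfunction is $\prod_{i<j}\sin(\pi(v_j-v_i)/w)$.*

*Fix one of these domains, with eigenvalue $\lambda$ and positive eigenfunction $\varphi$. Let $F=\nabla\log\varphi$, and let $\zeta$ be the distance to the boundary. Then $\log\varphi$ is concave and, for some $C,c_1>0$,*
$$\varphi\le C\zeta,\qquad|D^k\log\varphi|\le C\zeta^{-k}\ \ (k=1,2,3),\qquad|F|^2+\lambda\ge c_1\zeta^{-2}.\tag{8}$$

**Proof.** By Vandermonde's formula, the stated product is proportional to $\det[\exp(2\pi\mathrm i(j-\frac{n+1}2)v_k/w)]_{j,k}$. Each term of this determinant has eigenvalue $(2\pi/w)^2\sum_j(j-\frac{n+1}2)^2=\lambda_n(w)$.

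Similarly, $\det[\sin(\pi jv_k/n)]_{j,k}$ has eigenvalue $\pi^2\sum_jj^2/n^2=\lambda_n'$. Since $\sin jx/\sin x$ is a polynomial of degree $j-1$ in $\cos x$, this determinant is proportional to
$$\prod_k\sin\frac{\pi v_k}n\ \prod_{i<j}\sin\frac{\pi(v_j-v_i)}{2n}\sin\frac{\pi(v_j+v_i)}{2n}.$$
Both products are positive inside their domains and vanish on the boundary, so they are principal eigenfunctions.

In both cases, $\varphi$ is a multiple of $\prod_k\sin\vartheta_k$, where the $\vartheta_k$ are nonconstant affine functions mapping the domain into $(0,\pi)$. This gives log-concavity. Each factor is at least $\zeta/C$, which gives the derivative bounds. Some factor vanishes at the nearest boundary point and so is at most $C\zeta$. This gives the first bound in (8). It also gives the last, because
$$|F|^2+\lambda=-\Delta\log\varphi=\sum_k|\nabla\vartheta_k|^2/\sin^2\vartheta_k.\qquad\square$$

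By passing to subsequences, it suffices to prove Theorem 1 when $L$ is constant and when $L\to\infty$.

### 2.1. Primal bound

In this subsection, we construct a policy that attains the upper bound.

If $L$ is constant, we use one block with $n=L$, the domain $\Omega=\Omega_L(L)$, and any $b>b_L$.

If $L\to\infty$, we fix $n$ and $b>\max f$. We split the particles into consecutive blocks of size $n$, the last possibly smaller. We divide $(0,M)$ into consecutive intervals, giving length $n'm$ to a block of size $n'$. That block uses $\Omega=\Omega'_{n'}$, with positions measured from the left end of its interval.

Consider one block. Normalize $\varphi$ to have maximum $\varphi(v^*)=1$. Fix $\varepsilon\in(0,1)$ and put $\beta=1+\varepsilon$. Constants may now depend on $b$. The parameters $J$ and $K$ will be chosen independently of $m$.

**Policy.** In cycle 0, place the block at $mv^*$, translated so that $P_1(0)=0$ if $L$ is constant. After each cycle $r=0,J,2J,\dots$, run the next $J$ cycles as follows.

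1. *Regular round.* If $\zeta(Z(r))\ge K/m$, then whenever particle $i$ moves, use
$$u_t=\frac{\bar\kappa}{\kappa(\xi_t)}\cdot\frac{b\beta\,F_i(Z(r))}m.$$
2. *Reset round.* Otherwise, return the block to $mv^*$ in the first cycle and hold it there. If $L$ is constant, translate this configuration so that $P_1$ does not move.

**Lemma 3.** *Assume (S). For suitable $J,K$ and all large $m$, the policy is feasible. The expected loss of a block in cycles $1,\dots,r$ is at most*
$$O(1)+(r+J)\,\frac{\beta^3\bar\kappa b^2\lambda}{2m^2},$$
*where the $O(1)$ term may depend on $\varepsilon$.*

**Proof.** We first check by induction that $Z(r)$ and $P_B(r)/m$ lie in $\Omega$ at the start of every round. In a regular round, (8) gives $|u_t|\le C/K$. If $K$ is a sufficiently large multiple of $J$, then $Z(r+J)$ and all scaled configurations visited, including those in mid-cycle, lie within $\zeta(Z(r))/2$ of $Z(r)$. They are thus in $\Omega$. After cycle 0 or a reset, $Z=v^*+O(1/m)\in\Omega$.

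For constant $L$, this gives (6) in regular rounds. It also holds at a reset, since $P_1$ stays fixed. For $L\to\infty$, the particles are ordered inside $(0,M)$ at the end of every cycle, which again gives (6).

To bound the loss, we use
$$V=-\bar\kappa b\beta\log\varphi+\eta\varphi^{-\beta},\qquad\Phi=\bar\kappa b+\eta\varphi^{-\beta}.$$
Here $\eta>0$ is so small that $\Phi\le\beta\bar\kappa b$ on the compact set where $\beta\lambda\ge\frac12\varepsilon c_1\zeta^{-2}$.

The function $V$ is nonnegative and convex. By (8), $|D^kV|\le C\Phi\zeta^{-k}$ for $k=1,2,3$. Also by (8), $\Phi$ and $\zeta$ vary by bounded factors on the ball of radius $\zeta(v)/2$ about any $v$. Using $\Delta\log\varphi=-\lambda-|F|^2$, we compute
$$\frac b2\Delta V+b\beta F\cdot\nabla V+\frac{\bar\kappa b^2\beta^2}2|F|^2=\frac{b\beta}2\Phi\,(\lambda-\varepsilon|F|^2)\le\frac{b\beta}2\Phi\,(\beta\lambda-\varepsilon c_1\zeta^{-2}).\tag{9}$$

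In a regular round, Taylor's formula, (S) and Lemma 1 give
$$\frac{m^2}J\,\mathbb E[V(Z(r+J))-V(Z(r))+\Lambda\mid\mathcal G_r]\le\frac12\operatorname{tr}(\Gamma_BD^2V)+b\beta F\cdot\nabla V+\frac{\bar\kappa b^2\beta^2}2|F|^2+\epsilon_{J,K}\Phi\zeta^{-2},$$
with the right side evaluated at $Z(r)$. The contributions to $\epsilon_{J,K}$ are:

- $O(1/J)$ from averaging $1/\kappa$;
- $O(J^{-1/2})$ from the covariance of $W$;
- $O(J/K)$ from second-order terms containing $U$, since $|U|\le CJ/K$;
- $O(J^2/K)$ from the third-order remainder, since $m\zeta\ge K$;
- a term from (S) that tends to zero as $K\to\infty$.

Choose $J$, and then $K$, so that $\epsilon_{J,K}\le b\beta\varepsilon c_1/4$. Convexity and the choice of $b$ give $\operatorname{tr}(\Gamma_BD^2V)\le b\Delta V$. By (9), the right side above is at most $\frac{b\beta}2\Phi(\beta\lambda-\frac12\varepsilon c_1\zeta^{-2})$. The choice of $\eta$ now yields
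$$\mathbb E[V(Z(r+J))-V(Z(r))+\Lambda\mid\mathcal G_r]\le\frac{J\beta^3\bar\kappa b^2\lambda}{2m^2}.\tag{10}$$

In a reset round, $\Lambda\le C(m+J)$ and $V(Z(r+J))=O(1)$, whereas $V(Z(r))\ge\eta(m/(CK))^\beta$. Since $\beta>1$, inequality (10) holds here too for large $m$. Summing (10) over rounds proves the lemma. □

**Proof of the upper bound in Theorem 1.** Cycle 0 costs $O(LM)$, and the $O(1)$ terms in Lemma 3 total $O(L)$. Both are $o(T/m^2)$ by (4). For constant $L$, letting $\varepsilon\downarrow0$ and $b\downarrow b_L$ gives
$$\limsup m^2R\le\frac{\bar\kappa b_L^2\lambda_L(L)}{2L}=\frac{\pi^2}6\bar\kappa b_L^2\,\frac{L^2-1}{L^2}.$$
For $L\to\infty$, there are at most $L/n+1$ blocks, each with eigenvalue at most $\lambda_n'$. Hence $\limsup m^2R\le\beta^3\bar\kappa b^2\lambda'_n/(2n)$. Let $\varepsilon\downarrow0$, $b\downarrow\max f=\lim b_L$ and $n\to\infty$, and note that $\lambda_n'/n\to\pi^2/3$. □

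### 2.2. Dual bound

We now bound the loss of every policy from below by means of test functions. By (S) and convexity, there is $c_0>0$ with
$$\ell(u,\xi)\ge c_0\min(u^2,|u|).\tag{11}$$
For $|\alpha|<c_0$, the quantity $\ell(u,\xi)+\alpha u$ can therefore be negative only if $|u|\le|\alpha|/c_0$. Consequently,
$$\inf_u\,[\ell(u,\xi)+\alpha u]\ge-\frac{\alpha^2}{2\kappa(\xi)}-o(\alpha^2)\qquad(\alpha\to0).\tag{12}$$

Take a sequence of policies whose losses $\rho$ in (3) satisfy $m^2\rho\to\rho^*<\infty$. If $L$ is constant, let $n=L$. Otherwise fix any $n\ge2$. We use $N=\lfloor L/n\rfloor$ disjoint blocks of size $n$, so $L/N\to n$.

Let $\mu_m$ be the law of the projection of $P_B(r)/m$ on $\mathbb R_0^n$, where the block $B$ and the cycle $0\le r<\lfloor T/L\rfloor$ are chosen uniformly. It is supported on the cone $\{v_1\le\dots\le v_n\}$.

Write $w(v)=v_n-v_1$. In cycle $r$, the widths of the blocks sum to at most
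$$P_L(r)-P_1(r)\le Y_t\le M+C+C\ell(u_t,\xi_t),\qquad t=(r+1)L,$$
by (11). Averaging gives
$$\int w\,d\mu_m\le\frac LN+\frac{C(1+L\rho)}{Nm}=\frac LN+o(1).\tag{13}$$
Thus $(\mu_m)$ is tight. Along a subsequence, $\mu_m\to\mu$ weakly, $\Gamma_B\to\Gamma^*$ and $a_L\to a$. We have $\int w\,d\mu\le n$. For constant $L$, the same estimate gives $\int(w-L)^+d\mu_m\to0$, so $\mu$ is supported on the closure of $\Omega_L(L)$.

**Lemma 4.** *For every smooth compactly supported $h$ on $\mathbb R_0^n$,*
$$\int\Big(\frac12\operatorname{tr}(\Gamma^*D^2h)-\frac{|\nabla h|^2}{2\bar\kappa}\Big)d\mu\le n\rho^*.\tag{14}$$

**Proof.** Fix $J$, write $Z=Z(r)$, and allow constants to depend on $h$. By (11), $\min(|U|^2,|U|)\le C_J\Lambda$. For $m\ge1$, we also have $|U|\le m^{-1}+m\min(|U|^2,|U|)$. Hence
$$\begin{aligned}\Big|h\Big(Z+\frac{W+U}m\Big)-h\Big(Z+\frac Wm\Big)-\frac{\nabla h(Z)\cdot U}m\Big|&\le C\min\Big(\frac{|U|^2}{m^2},\frac{|U|}m\Big)+\frac{C_J|U|}{m^2}\\&\le\frac{C_J\Lambda}m+\frac{C_J}{m^3}.\end{aligned}$$
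Expand $h(Z+W/m)$ to second order, and apply (12) to each control with $\alpha=\partial_ih(Z)/m$. Lemma 1 gives
$$\begin{aligned}&\frac{m^2}J\,\mathbb E\big[h(Z(r+J))-h(Z)+(1+C_J/m)\Lambda\mid\mathcal G_r\big]\\&\qquad\ge\frac12\operatorname{tr}(\Gamma_BD^2h(Z))-\frac{|\nabla h(Z)|^2}{2\bar\kappa}-\frac C{\sqrt J}-o(1),\end{aligned}$$
uniformly in $r$, $B$ and the history.

Take expectations, and average over the blocks and over $0\le r<\lfloor T/L\rfloor-J$. The terms in $h$ on the left telescope and contribute $O(m^2L/T)=o(1)$. Each period occurs in at most $J$ of the sums $\Lambda$, so the remaining part is at most $(1+o(1))m^2\rho L/N$. On the right, replacing $Z$ by $P_B(r)/m$ and restoring the last $J$ cycles changes the average by $o(1)$. Pass to the limit along the sequence, and then let $J\to\infty$. □

The next lemma adapts the regularity argument of Bogachev and Röckner [3].

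**Lemma 5.** *If $a>0$, then $\mu$ has a density $\psi^2$ with $0\le\psi\in H^1(\mathbb R^n_0)$, and*
$$\frac{\bar\kappa a^2}2\int|\nabla\psi|^2\le n\rho^*.$$

**Proof.** Let $p_\varepsilon$ be the convolution of $\mu$ with the probability density proportional to $\exp(-\sqrt{1+|v/\varepsilon|^2})$. Inequality (14) holds for every translate of $\mu$, and hence for $p_\varepsilon$. By multiplying with expanding cutoffs, it extends to smooth $h$ with bounded first and second derivatives.

The first two derivatives of the kernel are bounded by a multiple of the kernel. We may therefore take $h=-\frac12\bar\kappa a\log p_\varepsilon$. Integration by parts and (7) give
$$n\rho^*\ge\Big(\frac{\bar\kappa a^2}4-\frac{\bar\kappa a^2}8\Big)\int\frac{|\nabla p_\varepsilon|^2}{p_\varepsilon}=\frac{\bar\kappa a^2}2\int|\nabla\sqrt{p_\varepsilon}|^2.$$
As $\varepsilon\downarrow0$, a subsequence of $\sqrt{p_\varepsilon}$ converges to some $\psi$, weakly in $H^1$ and strongly in $L^2_{\rm loc}$. Since $p_\varepsilon\to\mu$ weakly, $\mu$ has density $\psi^2$. Weak lower semicontinuity gives the bound. □

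**Proof of the lower bound in Theorem 1.** Choose policies with $\rho\le R+o(m^{-2})$. The upper bound shows that $m^2\rho$ is bounded, so it suffices to consider subsequences as above. We may assume $a>0$. We use the standard fact that an $H^1$ function vanishing outside a bounded convex domain belongs to $H_0^1$ of that domain.

If $L$ is constant, then $\psi\in H^1_0(\Omega_L(L))$. Rayleigh's inequality gives
$$\rho^*\ge\frac{\bar\kappa a_L^2}{2L}\int|\nabla\psi|^2\ge\frac{\bar\kappa a_L^2\lambda_L(L)}{2L}=\frac{\pi^2}6\bar\kappa a_L^2\,\frac{L^2-1}{L^2}.\tag{15}$$

If $L\to\infty$, we apply IMS localization [6] to the width. For $j\ge0$, let $\chi_j(v)=\cos(\pi(w(v)-j)/2)$ when $|w(v)-j|\le1$, and let $\chi_j(v)=0$ otherwise. On $\{w\ge0\}$, we have $\sum_j\chi_j^2=1$ and, almost everywhere, $\sum_j|\nabla\chi_j|^2=\pi^2/2$.

Each $\chi_j\psi$ belongs to $H^1_0(\Omega_n(j+1))$. The weights $\alpha_j=\int\chi_j^2\psi^2$ sum to one and satisfy $\sum_j\alpha_j(j+1)\le\int w\,d\mu+2\le n+2$. By Lemma 2 and Jensen's inequality,
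$$\int|\nabla\psi|^2+\frac{\pi^2}2=\sum_j\int|\nabla(\chi_j\psi)|^2\ge\sum_j\alpha_j\lambda_n(j+1)\ge\lambda_n(n+2).$$
Lemma 5 now gives
$$\rho^*\ge\frac{\bar\kappa a^2}2\Big(\frac{\pi^2(n^2-1)}{3(n+2)^2}-\frac{\pi^2}{2n}\Big).$$
Since $n$ was arbitrary, $\rho^*\ge\pi^2\bar\kappa a^2/6$. □

## 3. Extensions

### 3.1. Expiry dates

One might expect the buyer to keep about $M/L$ units at each expiry date. In the following setting, no asymptotically optimal policy does so.

**Theorem 2.** *Assume (S) and (4), with $L$ fixed and $a_L=b_L>0$. Consider any policies with loss $(1+o(1))R$, and choose a complete cycle $r$ uniformly. Then $(y_{rL+1},\dots,y_{rL+L})/M$ converges in distribution to the law on $\{w\ge0:\sum_iw_i=1\}$ with density proportional to*
$$\prod_{1\le i<j\le L}\sin^2\big(\pi(w_{i+1}+\dots+w_j)\big).$$

**Proof.** By Theorem 1, equality holds throughout (15) for every subsequential limit $\mu$. The principal eigenvalue is simple, so $\psi$ is the normalized eigenfunction of Lemma 2. Hence $\mu_m$ converges to the law with density proportional to $\varphi^2$.

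For $i\ge2$, we have $y_{rL+i}=P_i(r)-P_{i-1}(r)$. Also, $Y_{(r+1)L}/M\to1$ in probability by (11), which determines the first coordinate. A linear change of variables completes the proof. □

The eigenangles of a Haar-distributed $L\times L$ unitary matrix have density proportional to $\prod_{i<j}\sin^2((\theta_j-\theta_i)/2)$ [7]. The limit in Theorem 2 is thus the law of their successive gaps, measured as fractions of the circle and starting from a uniformly chosen eigenvalue. It does not depend on the prices or the demand laws.

### 3.2. Permanent capacity

We return to model (2), with all three sources. Ownership saves $\delta$ per unit, but it leaves fewer expiring contracts with which to follow demand.

**Theorem 3.** *Assume (S) and let $\delta\downarrow0$. Let $L\ge2$, $M$ and $T$ depend on $\delta$ so that $a_L=b_L=\sigma^2$ for a fixed $\sigma^2>0$, and*
$$M\ge M^*:=\Big(\frac{\pi^2\bar\kappa\sigma^4(L^2-1)}{3\delta}\Big)^{1/3},\qquad T\ge M/\delta^3.$$
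*Then the optimal value of (2) is $(\frac32+o(1))\delta M^*$. For any policies attaining this asymptotic value, $(M-X_t)/M^*\to1$ in probability when $t$ is uniform on $\{1,\dots,T\}$.*

**Proof.** The ratio $M^*/L$ has order $\delta^{-1/3}$. Put $\tau=\lceil L/\delta^2\rceil$. Since Theorem 1 holds along every sequence satisfying (4),
$$R(L,wM^*,T')=(1+o(1))\frac{\delta M^*}{2w^2}\tag{16}$$
uniformly in $w\in[\frac14,2]$, $T'\ge\tau$ and the initial state. Buying $M-M^*$ permanent units in period 1 and applying (16) with $w=1$ gives the upper bound.

For the lower bound, let $e(w)=\min\{(w-1)^2,1\}$. We claim that, uniformly for $w\in[-1,2]$,
$$\delta wM^*+R(L,wM^*,\tau)\ge\delta M^*\big(\tfrac32+\tfrac12e(w)-o(1)\big).\tag{17}$$
For $w\ge\frac14$, this follows from (16) and the identity
$$w+\frac1{2w^2}-\frac32=\frac{(w-1)^2(2w+1)}{2w^2}.$$
For $w<\frac14$, add $(\frac14-w)M^*/L$ to every contract and raise the level to $M^*/4$. This changes $u_t$ only in the first $L-1$ periods. Therefore
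$$R(L,wM^*,\tau)\ge R(L,M^*/4,\tau)-CLM^*/\tau=(8-o(1))\delta M^*,$$
which proves (17).

Now take any policy for (2), and put $w_t=(M-X_t)/M^*$. We may replace $X_t$ by $\min(X_t,M+M^*)$. Indeed, for small $\delta$ the slope of $\ell$ above this level exceeds $\delta$, and $e(w_t)$ is unchanged. Thus $w_t\ge-1$ and $X_T\le2M$.

Divide the horizon into batches of $\tau$ periods, and discard an incomplete last batch. Within each batch, freeze $X_t$ at its value in the first period. Since $X_t$ is nondecreasing, these operations increase the total cost by at most $C\tau M$. They change $\delta M^*\sum_te(w_t)$ by at most $C\tau M$.

Condition on the history at the first period of a batch, and let $w$ be the frozen value. If $w>2$, every period of the batch costs at least $2\delta M^*$, which is at least the right side of (17).

If $w\le2$, delete the contracts signed before the batch. This affects at most $L-1$ periods. In each, the new argument of $\ell$ lies between the old one and $-wM^*-q_t$. By convexity, the loss increases by at most $CM^*$ per affected period, or $o(\tau\delta M^*)$ in total. The remaining contracts form a policy for $R(L,wM^*,\tau)$, so (17) applies.

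Finally, $\tau M/T=O(L\delta)=o(\delta M^*)$. The value of the original policy is therefore at least
$$\delta M^*\Big(\frac32+\frac1{2T}\sum_{t=1}^T\mathbb E\,e(w_t)-o(1)\Big).$$
This proves both remaining assertions. □

For comparison, with one-period contracts the buyer can own $M+\min q$ units and still meet every target. The volume under contract then stays bounded as $\delta\downarrow0$. Theorem 3 shows that it grows like $\delta^{-1/3}$ already for $L=2$.

### 3.3. Finite scenario trees

If the conditional demand laws have finite support, model (1) is a program on a finite scenario tree, as in [16]. The function $\ell$ is then piecewise linear, so (S) fails, and the order of the loss changes.

**Theorem 4.** *Suppose that the conditional laws of $D$ are fixed and finitely supported, with unique targets. There are $c_2,C>0$ such that, under (4),*
$$c_2a_L-o(1)\le\frac ML\,R(L,M,T)\le C+o(1).$$
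*In particular, $R$ has order $L/M$ if $\min f>0$.*

**Proof.** For the upper bound, assign particle $i$ the interval $((i-1)m,im)$ and start it at the midpoint. Measure its position from that midpoint, and apply Lemma 1 with $n=J=1$. Use $u_t=0$ if $|Z|\le\frac14$, and otherwise return the particle to the midpoint. For large $m$ it never leaves its interval, so (6) holds.

Let $V=C_1mZ^2$. A step without control increases $V$ by $O(1/m)$ in expectation. A return costs at most $Cm$ and decreases $V$ by at least $C_1m/16-O(1/m)$. For large $C_1$, the expected loss plus the change in $V$ is thus at most $O(1/m)$ in every step. Summing and adding the start-up cost $O(LM)$ gives the upper bound.

For the lower bound, piecewise linearity and uniqueness of the targets give $\ell(u,\xi)\ge c_0|u|$ for some $c_0>0$. Hence $|U|\le\Lambda/c_0$. Take policies with loss $\rho\le R+o(1/m)$, and use $N=\lfloor L/2\rfloor$ blocks of size two. Estimate (13) still holds, with $L/N\le3$.

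Let $h(v)=e^{-w(v)}$. This function and its derivatives are bounded on $\{w\ge-1\}$. For fixed $J$ and large $m$, that half-plane contains $Z(r)$, $Z(r)+W/m$ and $Z(r+J)$. Lemma 1 and (7) give
$$\frac{m^2}J\,\mathbb E\Big[h(Z(r+J))-h(Z(r))+\frac{C\Lambda}m\Big]\ge a_L\,\mathbb E\,e^{-w(Z(r))}-\frac C{\sqrt J}-o(1).$$
Average as in Lemma 4. By Jensen's inequality and (13),
$$3Cm\rho\ge e^{-3}a_L-C/\sqrt J-o(1).$$
Since $J$ is arbitrary, the lower bound follows. □

Theorem 1 does apply to finite trees that are refined as $m$ grows. To see this, replace each $y_t$ by its conditional expectation given $\xi_1,\dots,\xi_T$. The result is adapted by the Markov property, and it is no more costly by Jensen's inequality. So the optimal cost depends on the demand laws only through $g$. Approximating each law within 1-Wasserstein distance $o(m^{-2})$ changes $g$ uniformly by $o(m^{-2})$. It therefore changes the difference per period between the optimal costs with $L$-period and one-period contracts by $o(m^{-2})$.

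## 4. Conclusion

For a high-volume buyer with locally quadratic costs and uncorrelated targets, we have found the leading term of the cost of contract length. We have also found the limiting distribution of contracts over expiry dates for fixed $L$, and the volume to leave under contract when ownership is slightly cheaper. Theorem 4 shows that a fixed discretization of demand can overstate this cost by a factor of order $M/L$.

Two questions remain open. For correlated targets and $L\ge4$, the bounds in Theorem 1 need not coincide, and we have not determined the exact constant. We have also not determined the distribution of contract sizes when $L$ grows with $M$. For broader models of capacity investment to which these questions might extend, see [15].
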